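\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large On the failure of the CLT for a stationary Markov chain with trivial tail sigma field}

\bigskip

Abstract
\end{center}

We construct a stationary Markov chain with trivial two-sided tail sigma field and a centered additive functional with $E(S_n^2)=n$, such that no subsequence of $S_n/\sqrt n$ is asymptotically normal. This disproves the main theorem of Peligrad (2023). We then give a short proof that boundedness of $E(S_n^2)/n$ does imply the central limit theorem, with a possibly degenerate limit, when the stationary chain has no nontrivial almost invariant sets. Every strongly mixing chain has this property.

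\smallskip

\noindent\textit{Keywords:} Markov chains, central limit theorem, tail sigma field, counterexample, strong mixing.

\smallskip

\noindent\textit{Mathematics Subject Classification} (2020): 60F05, 60J05, 60G10.

\section{Introduction}

Let $S_n$ be the partial sums of a centered, square integrable function of a stationary Markov chain. For some chains, a bound on the size of $S_n$ already forces the central limit theorem (CLT). Kipnis and Varadhan (1986) obtained the CLT for ergodic reversible chains from the convergence of $E(S_n^2)/n$. Chen (1999) obtained it for aperiodic Harris chains from the tightness of $S_n/\sqrt n$. For totally ergodic chains with $\sup_nE(S_n^2)/n<\infty$, Peligrad (2020) proved a CLT for the randomly centered sums $S_n-E(S_n|\xi_0,\xi_n)$.

The main theorem of Peligrad (2023) asserts that this centering can be dropped when the two-sided tail sigma field is trivial. We set out to simplify its proof. However, the assertion is false, so no proof of it at full strength can be given. Theorem \ref{ThEx} below is an explicit counterexample, in which $E(S_n^2)=n$ and $S_n/\sqrt n$ has bounded fourth moments.

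What we prove instead, in Theorem \ref{ThCLT}, is the intended conclusion under a different hypothesis: the chain has no nontrivial almost invariant sets. This covers all strongly mixing chains, with no rate of mixing, and hence both classes of examples in Peligrad (2023). The proof consists of two short lemmas and the classical martingale CLT. It does not use the CLT with random centering.

Both arguments have precedents. Uncorrelated stationary sequences that violate the CLT were constructed by Herrndorf (1983), with strong mixing, and by Bradley (2010), with trivial two-sided tail. The additional requirement here is that the tail of a whole underlying Markov chain be trivial. We use the familiar device of adding independent components that act on different time scales. The variance is computed by the energy identity for the undecimated Haar transform (see Percival and Walden (2000)).

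The closest work to Theorem \ref{ThCLT} that we know is that of Chen (1999) and of Brown, Rosenthal and Zhou (2026). The latter authors show, for $\phi$-irreducible aperiodic chains, that tightness of $S_n/\sqrt n$ gives a decomposition into a square integrable martingale and a measurable coboundary. We assume more about $S_n$, but we do not need irreducibility. Our martingale comes from the method of Gordin and Lifshits (1978), with the averaging used by Wu and Woodroofe (2004). The idea that limits of coboundaries can be controlled in the absence of almost invariant sets comes from the theory of strongly ergodic group actions (Schmidt (1980)). We implement it by the level set argument from proofs of Cheeger's inequality (see Lawler and Sokal (1988)).

\section{Results}

Throughout, $(\xi_n)_{n\in\mathbb Z}$ is a stationary Markov chain on a Polish space $(S,\mathcal A)$, with marginal law $\pi$ and transition operator $Q$. Let $\mathcal F_n$ and $\mathcal F^n$ be the completions of $\sigma(\xi_k,k\le n)$ and $\sigma(\xi_k,k\ge n)$. The two-sided tail sigma field is
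\[
\mathcal T_d=\bigcap_{n\ge1}(\mathcal F_{-n}\vee\mathcal F^n).
\]
For $f\in\mathbb L_0^2(\pi)$, the space of square integrable functions with mean zero, put
\[
X_k=f(\xi_k),\qquad S_n=X_1+\dots+X_n .
\]
We write $\|\cdot\|$ for the $\mathbb L^2$ norm and $\Rightarrow$ for convergence in distribution. The law $N(0,0)$ is the point mass at $0$.

Theorem 1 of Peligrad (2023)\footnote{Statement numbers and comments on the proof refer to arXiv:2208.14532. The abstract of the journal version announces the same result.} asserts that $S_n/\sqrt n$ has a normal limit whenever $\mathcal T_d$ is trivial and
\begin{equation}\label{sup}
\sup_n\frac{E(S_n^2)}n<\infty .
\end{equation}
Theorem 2 there asserts, in particular, the same conclusion when $\mathcal T_d$ is trivial and $(S_n^2/n)$ is uniformly integrable. Our first result contradicts both.

\begin{theorem}\label{ThEx}
There are a stationary Markov chain on $\mathbb R^{\mathbb N}$ with trivial $\mathcal T_d$ and a function $f\in\mathbb L_0^2(\pi)$ such that:\newline
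(a) $E(S_n^2)=n$ and $E(S_n^4)\le4n^2$ for all $n\ge1$;\newline
(b) no subsequence of $S_n/\sqrt n$ converges in distribution to a normal law, degenerate or not;\newline
(c) $E(S_n|\xi_0,\xi_n)=S_n$ a.s.\ and $E|S_n|\ge\sqrt n/2$ for all $n\ge1$.
\end{theorem}

By (c), the randomly centered sums vanish, so the example agrees with Peligrad (2020). The statement that fails is Lemma 4 of Peligrad (2023), according to which $E(S_n|\mathcal F_0\vee\mathcal F^n)/\sqrt n\to0$ in $\mathbb L^1$. Its proof applies the Skorohod representation to a subsequence of the pairs $(S_n/\sqrt n,(\xi_k)_{k\in\mathbb Z})$, and then takes the resulting copies of the path to be almost surely equal. The representation only makes them converge. If they were equal, $S_n/\sqrt n$ itself would converge almost surely along the subsequence. This is impossible even for independent symmetric signs, where the limit would be both standard normal and tail measurable.

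For a positive result, we replace the triviality of $\mathcal T_d$ by the following condition, which excludes nontrivial almost invariant sets:

\medskip

\noindent\textbf{Condition (C).} For every $\varepsilon>0$ there is $\delta>0$ such that
\[
P(\xi_0\in A,\ \xi_1\notin A)\ge\delta\quad\text{for all }A\in\mathcal A\text{ with }\varepsilon\le\pi(A)\le1/2 .
\]

\begin{theorem}\label{ThCLT}
Assume that the chain satisfies (C), that $f\in\mathbb L_0^2(\pi)$, and that
\begin{equation}\label{inf}
\liminf_{n\to\infty}\frac{E(S_n^2)}n<\infty .
\end{equation}
Then $S_n/\sqrt n\Rightarrow N(0,c^2)$ for some $c\ge0$. If (\ref{sup}) holds, then also
\[
\lim_{n\to\infty}\frac{E|S_n|}{\sqrt n}=c\sqrt{\frac2\pi}.
\]
\end{theorem}

The last constant is $E|N(0,c^2)|$, which is misprinted as $c/\sqrt{2\pi}$ in the arXiv version of Peligrad (2023). The second theorem of that paper is repaired in the same way.

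\begin{corollary}\label{CorUI}
Assume that the chain satisfies (C) and that $f\in\mathbb L_0^2(\pi)$. Then $(S_n^2/n)_{n\ge1}$ is uniformly integrable if and only if, for some $c\ge0$, we have both $E(S_n^2)/n\to c^2$ and $S_n/\sqrt n\Rightarrow N(0,c^2)$.
\end{corollary}

\subsection{Classes of stationary Markov chains satisfying (C)}

\noindent\textbf{Strongly mixing Markov chains}

\smallskip

The chain is strongly mixing if
\[
\alpha_k=\sup_{A,B\in\mathcal A}|P(\xi_0\in A,\ \xi_k\in B)-\pi(A)\pi(B)|\to0 .
\]
A path that is in $A$ at time $0$ and outside $A$ at time $k$ must leave $A$ at one of $k$ steps. Hence, for $\varepsilon\le\pi(A)\le1/2$,
\[
kP(\xi_0\in A,\ \xi_1\notin A)\ge P(\xi_0\in A,\ \xi_k\notin A)\ge\frac\varepsilon2-\alpha_k .
\]
Choosing $k$ with $\alpha_k\le\varepsilon/4$ gives (C) with $\delta=\varepsilon/(4k)$.

\medskip

\noindent\textbf{Absolutely regular and interlaced mixing Markov chains}

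\smallskip

These are the two classes considered in Peligrad (2023). Their coefficients satisfy $\alpha_k\le\beta_k$ and $\alpha_k\le\rho_k^*$ (see Bradley (2005)), so Theorem \ref{ThCLT} and Corollary \ref{CorUI} apply to both. These applications are therefore not affected by the counterexample. For earlier CLTs for these classes, see Chen (1999) and the references in Peligrad (2023).

\medskip

In general, neither (C) nor the triviality of $\mathcal T_d$ implies the other. The chain that alternates between two states satisfies (C) and has a nontrivial tail. The chain of Theorem \ref{ThEx} violates (C), by Theorem \ref{ThCLT}.

\section{Proofs}

\noindent\textbf{Proof of Theorem \ref{ThEx}.}

\medskip

\textit{The chain.} Let $N_{j,k}$ and $N'_{j,k}$, for $j\ge1$ and $k\in\mathbb Z$, be independent Poisson variables with mean $2^{-j-1}$. The difference $N_{j,k}-N'_{j,k}$ has characteristic function
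\begin{equation}\label{cf}
t\mapsto\exp\bigl(-2^{-j}(1-\cos t)\bigr),
\end{equation}
so it is symmetric, and its second and fourth cumulants equal $2^{-j}$. Thus
\[
\eta_{j,k}=2^{j/2}(N_{j,k}-N'_{j,k})
\]
has mean $0$ and variance $1$. The state at time $n$ records the last $2^j$ variables of each row $j$:
\[
\xi_n=(\eta_{j,n-i}:\ j\ge1,\ 0\le i<2^j).
\]
This is a stationary sequence in a countable product of real lines. We obtain $\xi_{n+1}$ from $\xi_n$ by shifting each row and inserting the vector $(\eta_{j,n+1})_{j\ge1}$, which is independent of $\mathcal F_n$. Hence $(\xi_n)$ is a Markov chain. All the assertions depend only on its law, so they will also hold for its canonical version. Below, intervals are intervals of integers. Note that
\begin{equation}\label{window}
\eta_{j,k}\text{ is a coordinate of }\xi_n\text{ exactly when }n\in[k,k+2^j).
\end{equation}

\textit{The tail.} By (\ref{window}), each $\eta_{j,k}$ occurs in only finitely many states. Any fixed finite family of these variables is therefore independent of $\mathcal F_{-n}\vee\mathcal F^n$ for large $n$, and so is independent of $\mathcal T_d$. It follows that $\mathcal T_d$ is independent of the sigma field generated by all the $\eta_{j,k}$. The completion of that sigma field contains $\mathcal T_d$, so $\mathcal T_d$ is trivial.

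\medskip

\textit{The function.} For a state $z=(z_{j,i})$, let
\[
f(z)=\sum_{j\ge1}2^{-j}\Bigl(\sum_{0\le i<2^{j-1}}z_{j,i}-\sum_{2^{j-1}\le i<2^j}z_{j,i}\Bigr),
\]
with $f(z)=0$ if the series diverges. Under $\pi$, the $j$th term is centered and has norm $2^{-j/2}$. So the series converges almost surely and in $\mathbb L^2$, and $f\in\mathbb L_0^2(\pi)$.

Fix $n\ge1$. For $j\ge0$, let $a_j(k)$ be the proportion of points of $[k,k+2^j)$ that lie in $[1,n]$. Collecting the coefficient of each $\eta_{j,k}$ gives
\begin{equation}\label{rep}
S_n=\sum_{j\ge1}\sum_{k}b_j(k)\eta_{j,k},\qquad
b_j(k)=\frac{a_{j-1}(k)-a_{j-1}(k+2^{j-1})}2 .
\end{equation}
The inner sums are finite, and the outer sum converges almost surely and in $\mathbb L^2$.

\medskip

\textit{Proof of (a).} Since $a_j(k)=\bigl(a_{j-1}(k)+a_{j-1}(k+2^{j-1})\bigr)/2$, the parallelogram identity yields
\[
\sum_kb_j(k)^2=\sum_ka_{j-1}(k)^2-\sum_ka_j(k)^2 .
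\]
We have $\sum_ka_0(k)^2=n$. Also $\sum_ka_j(k)=n$ and $0\le a_j(k)\le\min(1,n2^{-j})$, so $\sum_ka_j(k)^2\le n^22^{-j}\to0$. The sum over $j$ telescopes, and
\[
E(S_n^2)=\sum_{j,k}b_j(k)^2=n .
\]

Put $x_{j,k}=2^{j/2}b_j(k)/\sqrt n$. The bound on $a_{j-1}$ gives $|b_j(k)|\le\min(1/2,n2^{-j})$, and hence $b_j(k)^2\le n2^{-j}$. Therefore
\begin{equation}\label{x}
\frac{S_n}{\sqrt n}=\sum_{j,k}x_{j,k}(N_{j,k}-N'_{j,k}),\qquad
|x_{j,k}|\le1,\qquad\sum_{j,k}2^{-j}x_{j,k}^2=1 .
\end{equation}
In particular,
\[
\kappa_n:=\sum_{j,k}2^{-j}x_{j,k}^4\le1 .
\]
Each partial sum of the random series in (\ref{x}) has variance at most $1$ and fourth cumulant at most $\kappa_n$. By Fatou's lemma, $E(S_n^4)/n^2\le3+\kappa_n\le4$.

\medskip

\textit{Proof of (b).} Choose $j$ with $4n\le2^j<8n$. There are $2^{j-1}-n+1\ge2^j/4$ integers $k$ for which $[1,n]\subset[k,k+2^{j-1})$. For each of them $b_j(k)=n2^{-j}$, and so $x_{j,k}^2=n2^{-j}>1/8$. This row alone gives
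\[
\kappa_n\ge\frac14\cdot\frac1{64}=\frac1{256}.
\]
For $|x|\le1$,
\[
1-\cos x\le\frac{x^2}2-\frac{x^4}{24}+\frac{x^6}{720}\le\frac{x^2}2-\frac{x^4}{25}.
\]
By (\ref{cf}), (\ref{x}) and independence, we obtain for every $n$
\begin{equation}\label{gap}
E\cos\Bigl(\frac{S_n}{\sqrt n}\Bigr)
=\exp\Bigl(-\sum_{j,k}2^{-j}(1-\cos x_{j,k})\Bigr)
\ge\exp\Bigl(-\frac12+\frac1{6400}\Bigr).
\end{equation}
By (a), $(S_n^2/n)$ is uniformly integrable, so every subsequential limit in distribution $Z$ of $S_n/\sqrt n$ has mean $0$ and variance $1$. If $Z$ were normal, we would have $E\cos Z=e^{-1/2}$, contrary to (\ref{gap}).

\medskip

\textit{Proof of (c).} If $[k,k+2^j)$ contains neither $0$ nor $n$, then it is either contained in $[1,n]$ or disjoint from it. In both cases $b_j(k)=0$. By (\ref{window}) and (\ref{rep}), $S_n$ is thus almost surely a function of $(\xi_0,\xi_n)$. Finally, H\"older's inequality and (a) give
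\[
n^3=(ES_n^2)^3\le(E|S_n|)^2E(S_n^4)\le4n^2(E|S_n|)^2 .\qquad\square
\]

\bigskip

We turn to Theorem \ref{ThCLT}. The only limit theorem for dependent variables that we need is the following one, due to Billingsley (1961) and Ibragimov (1963).

\begin{theorem}\label{ThMart}
If $(D_k)$ is a stationary and ergodic sequence of square integrable martingale differences, then $(D_1+\dots+D_n)/\sqrt n\Rightarrow N(0,E(D_1^2))$.
\end{theorem}

The first lemma holds for every stationary Markov chain. It writes $X_1$ as a martingale difference plus a limit of coboundaries.

\begin{lemma}\label{LemDec}
Let $f\in\mathbb L_0^2(\pi)$ satisfy (\ref{inf}). Then there are a square integrable variable $D=d(\xi_0,\xi_1)$ with $E(D|\xi_0)=0$ and functions $w_r\in\mathbb L^2(\pi)$ such that
\[
w_r(\xi_0)-w_r(\xi_1)\to X_1-D\quad\text{in }\mathbb L^2\text{ as }r\to\infty .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{LemDec}.}

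\medskip

Let $v_0=0$ and, for $j\ge1$,
\[
v_j=Qf+\dots+Q^jf,\qquad d_j(x,y)=f(y)+v_{j-1}(y)-v_j(x).
\]
Each $d_j(\xi_0,\xi_1)$ belongs to the Hilbert space $H$ of square integrable functions of $(\xi_0,\xi_1)$ whose conditional mean given $\xi_0$ is zero. With $S_0=0$, the martingale $E(S_n|\mathcal F_k)=S_k+v_{n-k}(\xi_k)$, $0\le k\le n$, has increments $d_{n-k+1}(\xi_{k-1},\xi_k)$. By orthogonality and stationarity,
\begin{equation}\label{orth}
\|v_n(\xi_0)\|^2+\sum_{j=1}^n\|d_j(\xi_0,\xi_1)\|^2=E(S_n^2).
\end{equation}
Put $\Delta_n=n^{-1}\sum_{j=1}^nd_j(\xi_0,\xi_1)$ and $u_n=n^{-1}\sum_{j=0}^{n-1}v_j$. Averaging the definition of $d_j$ gives
\[
u_n(\xi_0)-u_n(\xi_1)=X_1-\Delta_n-\frac{v_n(\xi_0)}n .
\]
By (\ref{orth}), $\|\Delta_n\|^2\le E(S_n^2)/n$ and $\|v_n(\xi_0)/n\|^2\le E(S_n^2)/n^2$. So (\ref{inf}) provides a subsequence along which $v_n(\xi_0)/n\to0$ in $\mathbb L^2$ and $\Delta_n$ converges weakly in $H$ to some $D$. Thus $X_1-D$ lies in the weak closure of the linear space $\{w(\xi_0)-w(\xi_1):w\in\mathbb L^2(\pi)\}$. The weak closure of a linear subspace of $\mathbb L^2$ equals its norm closure. $\square$

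\bigskip

The second lemma bounds a function in probability in terms of its one-step increment.

\begin{lemma}\label{LemTight}
Let $\varepsilon$ and $\delta$ be as in (C), and let $w\in\mathbb L^2(\pi)$ have median $0$. If $K\delta>E|w(\xi_0)-w(\xi_1)|$, then $\pi(|w|>K)\le2\varepsilon$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{LemTight}.}

\medskip

Suppose that $\pi(w>K)\ge\varepsilon$. Then $\varepsilon\le\pi(w>t)\le1/2$ for all $0\le t\le K$. By (C) and Fubini's theorem,
\[
K\delta\le\int_0^KP\bigl(w(\xi_1)\le t<w(\xi_0)\bigr)\,dt\le E|w(\xi_0)-w(\xi_1)|,
\]
a contradiction. Hence $\pi(w>K)<\varepsilon$. The same argument applies to $-w$. $\square$

\bigskip

\noindent\textbf{Proof of Theorem \ref{ThCLT}.}

\medskip

If $Q\mathbf 1_A=\mathbf 1_A$ $\pi$-a.s., the chain almost surely leaves neither $A$ nor $A^c$. Applying (C) to whichever of these sets has smaller measure gives $\pi(A)\in\{0,1\}$. So the chain is ergodic.

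Take $D=d(\xi_0,\xi_1)$ and $(w_r)$ from Lemma \ref{LemDec}, and put
\[
M_n=\sum_{k=1}^nd(\xi_{k-1},\xi_k),\qquad c=\|D\| .
\]
By the Markov property, $(M_n)$ is a martingale. Its differences are stationary and ergodic, so Theorem \ref{ThMart} gives $M_n/\sqrt n\Rightarrow N(0,c^2)$.

It remains to show that $S_n-M_n$ is bounded in probability. Subtracting constants, we may assume that each $w_r$ has median $0$. The sequence $w_r(\xi_0)-w_r(\xi_1)$ converges in $\mathbb L^2$, so it is bounded in $\mathbb L^1$. Given $\varepsilon>0$, Lemma \ref{LemTight} therefore provides a single $K$ with $\pi(|w_r|>K)\le2\varepsilon$ for all $r$. For fixed $n$, stationarity and telescoping show that $w_r(\xi_0)-w_r(\xi_n)\to S_n-M_n$ in $\mathbb L^2$ as $r\to\infty$. Hence
\[
P(|S_n-M_n|>2K)\le\liminf_{r\to\infty}P\bigl(|w_r(\xi_0)-w_r(\xi_n)|>2K\bigr)\le4\varepsilon .
\]
Since $K$ does not depend on $n$, it follows that $(S_n-M_n)/\sqrt n\to0$ in probability, and so $S_n/\sqrt n\Rightarrow N(0,c^2)$.

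Under (\ref{sup}), the variables $|S_n|/\sqrt n$ are uniformly integrable, so their means converge to $E|N(0,c^2)|=c\sqrt{2/\pi}$. $\square$

\bigskip

\noindent\textbf{Proof of Corollary \ref{CorUI}.}

\medskip

Either of the two properties implies (\ref{sup}), and then Theorem \ref{ThCLT} gives $S_n/\sqrt n\Rightarrow Z$, where $Z$ has law $N(0,c^2)$ for some $c\ge0$. The nonnegative variables $S_n^2/n$ converge in distribution to $Z^2$. By Theorems 3.5 and 3.6 in Billingsley (1999), they are uniformly integrable if and only if their means converge to $E(Z^2)=c^2$. $\square$

\end{document}
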